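# SCM: Soft Cut Method for Optimizing Partition Functions without Computing Them

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, up to a factor $\log 2d$, how many samples from a log-linear model with $d$ parameters are needed to maximize its likelihood when the model is accessible only through a sampler. If the objective varies by at most $\Lambda$ over the parameter set, then $O(d\log\Lambda+d\log(2d)/\varepsilon)$ samples give accuracy $\varepsilon$, and $\Omega(d\log\Lambda+d/\varepsilon)$ are necessary. The upper bound needs no strong convexity and does not depend on the number of labels. Optimizing a partition function is therefore exponentially cheaper in $\Lambda$ than estimating it. The underlying Soft Cut Method (SCM) draws one sample per step and has no learning rate, and its cumulative error is optimal up to a constant. For well-specified conditional models, the sample may be replaced by a single Markov chain step started at the data, as in contrastive divergence. After $N$ examples the average squared Hellinger error is then $\widetilde O(d/(\gamma N))$, where $\gamma$ is the spectral gap of the chain.

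## 1 Introduction

Fitting a log-linear density by maximum likelihood amounts to minimizing the logarithm of a partition function. In Markov random fields, structured prediction and maximum entropy estimation, this function is a sum over exponentially many labels. Its curvature can also be exponentially small in the size of the parameters. An optimizer for these models should neither enumerate the labels nor pay for poor conditioning. We first review how far existing strategies meet these two demands.

Bound majorization replaces the log-partition function by a quadratic upper bound [17]. Wang and Choromanska [27] proposed a stochastic version and stated an $O(1/t)$ rate for it. Their method visits every label in every step, and the constant in the rate is polynomial in the condition number. Exponential weights reduce the dependence on the size of the parameters to a logarithm [6, 8]. However, they evaluate likelihoods exactly and return a mixture of models rather than a parameter.

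When the labels cannot be enumerated, one samples from the current model [9, 29]. Stochastic gradient methods then need $O(1/\varepsilon^2)$ samples, or $O(1/\varepsilon)$ under strong convexity; see [1, 7] for analyses with Markov chain samplers. General stochastic cutting-plane methods also have a $1/\varepsilon^2$ term [22]. All these bounds are polynomial in the size of the parameters or in the inverse curvature. Another route is to run the ellipsoid method with a counting oracle [25, 26]. But estimating a ratio of partition functions of size $e^{\Lambda}$ to constant relative error takes $\Omega(\Lambda)$ samples, already for one parameter [19].

Contrastive divergence [14] replaces the exact sample by a few Markov chain steps started at a data point. With single-site Gibbs updates it reduces to pseudo-likelihood [16]. For general chains, consistency [18] and parametric rates [11] are known when the number of steps exceeds a threshold. Both the threshold and the constants depend on the curvature.

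In this paper we remove the dependence on curvature from both problems.

- For likelihood maximization with a sampler, we obtain the optimal cumulative error (Theorem 1). We also obtain a sample complexity in which $\Lambda$ appears only in an additive term $d\log\Lambda$ (Theorem 2).
- For contrastive divergence, we obtain a global fast rate for any number of steps of any chain that leaves the model invariant (Theorem 3).
- We prove the corresponding lower bounds (Theorem 4).

To our knowledge, these are the first rates of order $d/\varepsilon$ for either problem that depend only logarithmically on the scale of the parameters and not at all on curvature.

The method builds on the randomized center of gravity algorithm [2]. Downweighting a halfspace instead of deleting it goes back to probabilistic bisection [15] and has been combined with log-concave centroids in contextual search [24]. Our output rule is an accuracy certificate in the sense of [23]. The logistic surrogate resembles noise-contrastive estimation [12] and the time-reversal view of contrastive divergence [28].

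## 2 Method

Consider the model and objective

$$p_\theta(y)=\frac{\nu(y)e^{\theta^Tf(y)}}{Z(\theta)},\qquad Z(\theta)=\sum_y\nu(y)e^{\theta^Tf(y)},\qquad L(\theta)=\log Z(\theta)-\theta^Tb. \tag{2.1}$$

Here $\nu\ge0$ are base weights, $f(y)\in\mathbb R^d$ is a feature vector, and $b$ is the empirical mean of the features. The data need not come from the model.

We minimize $L$ over a convex body $\Theta\subset\mathbb R^d$. Let $\theta^*$ be a minimizer and put $\Delta(\theta)=L(\theta)-L(\theta^*)$. Let $\Lambda\ge2$ be an upper bound on $\Delta$ over $\Theta$.

A *draw at $\theta$* is the vector $g=f(y)-b$ for a fresh sample $y\sim p_\theta$. Standard analyses use the mean and variance of $g$. We use instead the relation

$$\mathbb E\exp\big(g^T(\theta'-\theta)\big)\le\exp\big(L(\theta')-L(\theta)\big)\qquad\text{for all }\theta'\in\Theta, \tag{2.2}$$

which holds with equality by the definition of $Z$.

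Theorems 1 and 2 hold for every lower semicontinuous convex $L$ with draws satisfying (2.2). Exact subgradients satisfy (2.2), and the property is preserved under independent sums. The theorems thus cover continuous labels and unbounded features. They also cover the regularized conditional likelihood of [27], for which a draw consists of one sampled label per training point.

To see why (2.2) helps, let $G$ be a sum of $m$ draws at $\theta$. Markov's inequality gives
$$\Pr\big[G^T(\theta^*-\theta)\ge0\big]\le e^{-m\Delta(\theta)}.$$
So about $1/\Delta(\theta)$ draws separate $\theta$ from $\theta^*$, even when they are far too few to estimate the gradient.

### 2.1 Soft Cut Method (SCM)

A single draw gives an unreliable cut, so we apply it softly through the convex function

$$\psi(x)=\log\frac{7+e^x}{8}.$$

**Algorithm 1: Soft Cut Method (SCM)**

*Input:* convex body $P$, number of steps $N$, batch size $m$, precision $\kappa\in(0,1]$.

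1. Set $V_0=0$ and $M=\lceil d/\kappa^2\rceil$.
2. For $t=1,\dots,N$:
   - Let $\pi_t$ be the density on $P$ proportional to $e^{-V_{t-1}}$.
   - Let $\theta_t$ be the average of $M$ independent points from $\pi_t$.
   - Let $G_t$ be the sum of $m$ draws at $\theta_t$.
   - Set $V_t(\theta)=V_{t-1}(\theta)+\psi\big(G_t^T(\theta-\theta_t)\big)$.
3. Let $\hat\theta$ minimize $V_N$ over $P$, and set $w_t=\psi'\big(G_t^T(\hat\theta-\theta_t)\big)$.

*Output:* $\bar\theta=\sum_tw_t\theta_t\big/\sum_tw_t$.

The density $\pi_t$ is explicit and log-concave. Generating points from it does not involve the model.

**Theorem 1.** *Let $N\ge d$ and $\delta\in(0,1)$. Run Algorithm 1 with $P=\Theta$, $m=1$ and $\kappa=d/N$. Put*
$$D=2d\log(\Lambda N/d)+7d+4\log(5/\delta).$$
*With probability at least $1-\delta$,*
$$\sum_{t=1}^N\min\{\Delta(\theta_t),1\}\le16D,$$
*and, if $N\ge32D$, also $\Delta(\bar\theta)\le32D/N$.*

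This run needs to know neither $\Lambda$ nor $\delta$, and it is invariant under linear changes of the features.

### 2.2 Restarted method

In Theorem 1, $\log\Lambda$ multiplies $1/\varepsilon$. Restarts with growing batches separate the two. The reason is that $\theta_t$ is random. While $P$ is much larger than a sublevel set of $L$, the point $\theta_t$ almost never falls in that set, so small batches already give reliable cuts.

Below, $c=1/320$ and $C_0$ is a sufficiently large absolute constant.

**Algorithm 2: Restarted SCM**

*Input:* $\Theta$, $\Lambda$, accuracy $\varepsilon\in(0,1]$, confidence $\delta\in(0,1)$.

1. Set $P=\Theta$ and $K=\lceil\log_2(1/\varepsilon)\rceil$. For $0\le k\le K$ set
$$N_k=\Big\lceil C_0\big(d\log 2d+\log(1/\delta)+K-k+4^{-k}d\log\Lambda\big)\Big\rceil.$$
2. For $k=1,\dots,K$, repeat $320$ times:
   - Run lines 1–2 of Algorithm 1 on $P$ with $N=N_k$, $m=2^k$, $\kappa=c$.
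   - Replace $P$ by $\{\theta\in P:\max_tV_t(\theta)\le2cN_k\}$. If this set has volume zero, stop and report failure.
3. Run Algorithm 1 on $P$ with $N=320N_K$, $m=2^K$, $\kappa=c$, and return its output.

**Theorem 2.** *With probability at least $1-\delta$, Algorithm 2 returns $\bar\theta\in\Theta$ with $\Delta(\bar\theta)\le\varepsilon$. The number of draws is*

$$O\Big(d\log\Lambda+\frac{d\log 2d+\log(1/\delta)}{\varepsilon}\Big).$$

With exact gradients, the center of gravity method uses $O(d\log(\Lambda/\varepsilon))$ calls. Theorem 2 shows that replacing each gradient by a single sample adds only $\widetilde O(d/\varepsilon)$ calls.

Each draw costs $O(d)$ additions, as in SGD. The remaining work is one explicit convex minimization and the generation of $\mathrm{poly}(d,\log(\Lambda/(\varepsilon\delta)))$ points from explicit log-concave densities. Both tasks have polynomial-time approximate solutions under the usual description of $\Theta$ by a membership oracle and inner and outer balls [20]. We state the theorems for exact solutions. If either kind of sample is approximate, the total variation errors simply add to the failure probability.

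### 2.3 Contrastive divergence

Now consider conditional models $p_\theta(y|x)\propto\nu_x(y)e^{\theta^Tf_x(y)}$ on a finite label set, with $\nu_x>0$. Assume that, for some $\Gamma\ge2$,
$$|(f_x(y)-f_x(y'))^T(\theta-\theta')|\le\Gamma\qquad\text{for all }x,y,y'\text{ and all }\theta,\theta'\in\Theta.$$

In step $t$ an observation $x_t$ is chosen, possibly adversarially. Its label $y_t$ is drawn from $p_t^*=p_{\theta^*}(\cdot|x_t)$, where $\theta^*\in\Theta$ now denotes the true parameter. Write $p_t=p_{\theta_t}(\cdot|x_t)$.

Let $Q_t$ be any Markov kernel that leaves $p_t$ invariant and is chosen before $y_t$ is seen. It need not be reversible. We sample $y_t'\sim Q_t(y_t,\cdot)$ and use in Algorithm 1 the vector

$$G_t=\tfrac12\big(f_{x_t}(y_t')-f_{x_t}(y_t)\big). \tag{2.3}$$

The Dirichlet form of $Q_t$ is
$$\mathcal E_t(h)=\tfrac12\sum_{y,y'}p_t(y)Q_t(y,y')\big(h(y)-h(y')\big)^2.$$
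We say that $Q_t$ has *gap* $\gamma$ if $\mathcal E_t(h)\ge\gamma\operatorname{Var}_{p_t}(h)$ for all $h$. Put $r_t=p_t^*/p_t$ and $H^2(p,q)=1-\sum_y\sqrt{p(y)q(y)}$.

**Theorem 3.** *Let $N\ge d$. Run Algorithm 1 with $P=\Theta$, $\kappa=d/N$ and the vectors (2.3). With probability at least $1-\delta$,*

$$\sum_{t=1}^N\mathcal E_t(\sqrt{r_t})\le D':=6\big(d\log(\Gamma N/d)+3d+2\log(2/\delta)\big)\cdot\tfrac43 .$$

*On this event the following hold.*

*(a) If every $Q_t$ has gap $\gamma$, then $\sum_tH^2(p_t,p_t^*)\le D'/\gamma$.*

*(b) Suppose that $Q_t$ is a Metropolis step with a symmetric proposal, and that the Metropolis chain with the same proposal and target $p_t^*$ has gap $\gamma^*$. Then*
$$\sum_t\mathbb E_{y,y'\sim p_t^*}\min\Big\{\big((\theta_t-\theta^*)^T(f_{x_t}(y)-f_{x_t}(y'))\big)^2,1\Big\}\le\frac{28D'}{\gamma^*},$$
*where $y$ and $y'$ are independent.*

If a reversible chain has gap $\gamma\le1$, then an odd number $k\ge1/\gamma$ of its steps has gap $1-1/e$. By (a), one relaxation time per example therefore gives the parametric rate $\widetilde O(d/N)$, with no burn-in.

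Part (b) bounds the error in a truncated Fisher norm. It assumes fast mixing only at the true parameter, so the iterates may pass through slowly mixing models.

## 3 Lower bounds

In this section the algorithm knows $\Theta$, $f$ and $b$, but learns about the base weights only through samples. It may be randomized and may sample at any $\theta\in\mathbb R^d$.

**Theorem 4.** *There is an absolute constant $c_1>0$ such that the following hold for all $d\ge1$ and $\Lambda\ge64$.*

*(a) Let $\varepsilon\in(0,1]$. Suppose an algorithm uses at most $N$ samples and, with probability at least $2/3$, returns a point of $\Theta$ with $\Delta\le\varepsilon$ on every instance (2.1) with $\Delta\le\Lambda$ on $\Theta$. Then $N\ge c_1(d\log\Lambda+d/\varepsilon)$.*

*(b) Let $N\ge d\log\Lambda$. For every algorithm that computes $\theta_t\in\Theta$ from $t-1$ samples, some such instance has*
$$\mathbb E\sum_{t\le N}\min\{\Delta(\theta_t),1\}\ge c_1d\log(\Lambda N/d).$$

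*(c) Let $\gamma\in(0,1]$. For every learner in the setting of Section 2.3, some instance with $\Gamma=4\sqrt d$ and kernels of gap $\gamma$ has*
$$\mathbb E\sum_{t\le N}H^2(p_t,p_t^*)\ge c_1\frac d\gamma\log\Big(1+\frac{\gamma N}d\Big).$$

Thus the cumulative bound of Theorem 1 is optimal up to a constant, and so is the first term of Theorem 2. At constant confidence, the second term of Theorem 2 is optimal up to a factor $\log2d$. The factor $d/\gamma$ in Theorem 3(a) is necessary. All proofs are in the Supplement.

## 4 Discussion

Several questions remain open. We have not closed the factor $\log 2d$ between Theorems 2 and 4(a). It arises because an average of about $d$ points is much more concentrated than the density they come from.

The results are theoretical, and neither the constants nor the cost of log-concave sampling have been optimized. It would be useful to replace $\pi_t$ by a Gaussian with rank-one updates, in the style of the quadratic bound of [17, 27], without losing a factor of $d$ in the rate.

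Theorem 3 assumes a well-specified model. Some such assumption is needed for fast proper learning of conditional models, in view of the lower bounds for logistic regression in [13]. Models with hidden variables have non-convex likelihoods and are not covered.

---

# Supplementary material

We use three standard facts about log-concave laws [21, Section 5].

- Linear images and independent sums of log-concave vectors are log-concave.
- A real log-concave variable $Y$ satisfies $\Pr[Y\ge\mathbb EY]\ge1/e$ (Grünbaum's inequality).
- A log-concave density on $\mathbb R$ with variance $s^2$ is at most $1/s$.

We write $\mathbb E_t$ for expectation given everything determined before $G_t$ is sampled, including $\theta_t$. Ville's inequality states that an adapted sequence with $\mathbb E_te^{\xi_t}\le1$ satisfies

$$\Pr\Big[\max_t\sum_{s\le t}\xi_s>\ell\Big]\le e^{-\ell}. \tag{V}$$

## A Proof for Theorem 1: rate of SCM

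The first lemma is a soft form of Grünbaum's inequality that holds at every scale.

**Lemma 1.** *Let $X$ be a real log-concave variable with standard deviation $s>0$ and $|\mathbb EX|\le rs$. Then $\mathbb Ee^{-\psi(X)}\le1+2r$.*

*Proof.* Put $\phi=e^{-\psi}$, and suppose first that $\mathbb EX=0$. Let $U$ be an independent standard exponential variable. Then $X/2+U-1$ is centered and log-concave, so
$$1/e\le\Pr[U\ge1-X/2]=\mathbb E\min\{1,e^{X/2-1}\}.$$
That is, $\mathbb E\min\{e^{X/2},e\}\ge1$.

With $v=e^{x/2}$ we have $1-\phi(x)=(v^2-1)/(v^2+7)$. This expression increases in $v$, and
$$\frac{v^2-1}{v^2+7}-\frac{v-1}4=\frac{(v-1)^2(3-v)}{4(v^2+7)}\ge0\qquad\text{for }v\le e.$$
Hence $1-\phi(x)\ge(\min\{v,e\}-1)/4$ for all $x$. Taking expectations gives $\mathbb E\phi(X)\le1$.

In general, write $X=X_0+h$ with $X_0$ centered. The density of $X_0$ is at most $1/s$, and $\phi$ decreases from $8/7$ to $0$. Therefore
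$$\mathbb E\phi(X)-\mathbb E\phi(X_0)\le\frac1s\int|\phi(x+h)-\phi(x)|\,dx=\frac{8|h|}{7s}\le2r.\qquad\blacksquare$$

**Lemma 2.** *However the vectors $G_t$ are generated, $W_t=\int_Pe^{-V_t}$ satisfies $\mathbb EW_N\le e^{2\kappa N}\operatorname{vol}P$.*

*Proof.* Let $\mu_t$ and $\Sigma_t$ be the mean and covariance of $\pi_t$, and put $\varrho_t=\|\Sigma_t^{-1/2}(\theta_t-\mu_t)\|$. Given the first $t-1$ steps, $\mathbb E\varrho_t^2=d/M\le\kappa^2$.

Fix $\theta_t$ and $G_t\ne0$, and let $\theta\sim\pi_t$. The variable $X=G_t^T(\theta-\theta_t)$ is log-concave. By Cauchy–Schwarz, $|\mathbb EX|$ is at most $\varrho_t$ times its standard deviation. Lemma 1 gives $W_t/W_{t-1}\le1+2\varrho_t$, which also holds when $G_t=0$. Thus $\mathbb EW_t\le(1+2\kappa)\mathbb EW_{t-1}$. $\blacksquare$

Let $S(a)=\{\theta\in\Theta:\Delta(\theta)\le a\}$. Then $S(\Lambda)=\Theta$. Contracting towards $\theta^*$ shows that

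$$\operatorname{vol}S(\alpha a)\ge\alpha^d\operatorname{vol}S(a)\qquad(0<\alpha\le1). \tag{A.1}$$

Write $\Delta_t=\Delta(\theta_t)$ and $x_t(\theta)=G_t^T(\theta-\theta_t)$. By (2.2) and independence of the draws, $\mathbb E_te^{x_t(\theta)}\le e^{m(\Delta(\theta)-\Delta_t)}$. Since $1-e^{-z}\ge\frac12\min\{z,1\}$ for $z\ge0$, we get

$$\mathbb E_te^{\psi(x_t(\theta))}\le e^{m\Delta(\theta)},\qquad \mathbb E_te^{\psi(x_t(\theta^*))}\le e^{-\min\{m\Delta_t,1\}/16}. \tag{A.2}$$

**Lemma 3.** *Run Algorithm 1 on $P\subset\Theta$ with $\theta^*\in P$. Let $a,\ell>0$ and $A=P\cap S(a/m)$, and suppose that $\operatorname{vol}P\le e^E\operatorname{vol}A$. Put*
$$D=2E+2d+(4\kappa+a)N+4\ell.$$
*With probability at least $1-5e^{-\ell}$, we have $\sum_t\min\{m\Delta_t,1\}\le16D$ and, if $N\ge32D$, also $\Delta(\bar\theta)\le32D/(mN)$.*

*Proof.* Put $u_t=x_t(\theta^*)+m\Delta_t$, so that $\mathbb E_te^{u_t}\le1$. Each of the following statements fails with probability at most $e^{-\ell}$.

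1. $W_N\le e^{2\kappa N+\ell}\operatorname{vol}P$. This is Lemma 2 with Markov's inequality.
2. The average of $V_N$ over $A$ is at most $aN+\ell$. Indeed, by (A.2) the average of $e^{V_N}$ over $A$ has expectation at most $e^{aN}$. Now apply Markov's and Jensen's inequalities.
3. $V_N(\theta^*)+\frac1{16}\sum_t\min\{m\Delta_t,1\}\le\ell$, by (A.2) and (V).
4. $\sum_t\psi(u_t)\le\ell$, by (V).
5. $\sum_t\psi(u_t-1)\le\ell-N/16$, by (V) and $(7+e^{-1})/8\le e^{-1/16}$.

Assume all five, and put $R=-V_N(\hat\theta)$.

The set $\frac12(\hat\theta+A)$ lies in $P$ and has volume $2^{-d}\operatorname{vol}A$. By convexity and statement 2, the average of $V_N$ over it is at most $(aN+\ell-R)/2$. Jensen's inequality gives
$$W_N\ge2^{-d}\operatorname{vol}(A)\,e^{(R-aN-\ell)/2}.$$
Comparing with statement 1 yields $R+\ell\le D$. Since $V_N(\theta^*)\ge-R$, statement 3 proves the first claim.

Optimality of $\hat\theta$ gives
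$$\sum_tw_t\big(x_t(\theta^*)-x_t(\hat\theta)\big)=\nabla V_N(\hat\theta)^T(\theta^*-\hat\theta)\ge0.$$
Combining this with the tangent inequality for $\psi$ at $x_t(\hat\theta)$, we obtain, for all real $z_1,\dots,z_N$,
$$\sum_t\psi(z_t)\ge-R+\sum_tw_t\big(z_t-x_t(\theta^*)\big).$$

Taking $z_t=u_t$ and using statement 4 gives $m\sum_tw_t\Delta_t\le D$. Taking $z_t=u_t-1$ and using statement 5 gives $\sum_tw_t\ge N/16-D$, which is at least $N/32$ when $N\ge32D$. Convexity of $\Delta$ now proves the second claim. $\blacksquare$

*Proof of Theorem 1.* Apply Lemma 3 with $m=1$, $a=\kappa=d/N$ and $\ell=\log(5/\delta)$. By (A.1) we may take $E=d\log(\Lambda N/d)$. $\blacksquare$

## B Proof for Theorem 2: sample complexity

**Lemma 4.** *Run lines 1–2 of Algorithm 1 on $P\subset\Theta$ with $\kappa=c$ and $N\ge C_0d\log2d$. Let $P'=\{\theta\in P:\max_tV_t(\theta)\le2cN\}$, which is a compact convex set.*

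*(a) Each fixed $\theta\in P\cap S(c/m)$ lies in $P'$ with probability at least $1-e^{-cN}$.*

*(b) If $\theta^*\in P$, then with probability at least $1-3e^{-cN}$,*
$$\operatorname{vol}P'\le\max\big\{e^{-4cN}\operatorname{vol}P,\ e^N\operatorname{vol}S(1/m)\big\}.$$

*Proof.* For (a), apply (V) to $\psi(x_t(\theta))-c$, using (A.2).

For (b), take $C_0$ large enough that $d\le cN$ and $NM^d\le e^{N/2}$. Let
$$P_t=\{\theta\in P:\max_{s\le t}V_s(\theta)\le2cN\}.$$
Since $\psi\ge\log(7/8)$ and $W_{t-1}\ge e^{-2cN}\operatorname{vol}P_{t-1}$, we have
$$\sup\pi_t\le\frac{(8/7)^Ne^{2cN}}{\operatorname{vol}P_{t-1}}\le\frac{e^{N/4}}{\operatorname{vol}P_{t-1}}.$$

Conditioning on all but one of the $M$ averaged points shows that the density of $\theta_t$ is at most $M^d\sup\pi_t$. So whenever $\operatorname{vol}P_{t-1}>e^N\operatorname{vol}S(1/m)$, the conditional probability that $\theta_t\in S(1/m)$ is at most $M^de^{-3N/4}$.

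Now take a union bound over $t$ and use $P'\subset P_{t-1}$. Outside an event of probability $e^{-N/4}\le e^{-cN}$, either $\operatorname{vol}P'\le e^N\operatorname{vol}S(1/m)$, or $m\Delta_t>1$ for every $t$. In the first case we are done.

For the second case, exclude two more events of probability $e^{-cN}$ each. Lemma 2, (A.2) and (V) then give
$$W_N\le e^{3cN}\operatorname{vol}P,\qquad V_N(\theta^*)\le cN-N/16=-19cN.$$
On $\frac12(\theta^*+P')\subset P$, convexity gives $V_N\le-8cN$. Hence
$$2^{-d}e^{8cN}\operatorname{vol}P'\le e^{3cN}\operatorname{vol}P.$$
Since $d\le cN$, this proves (b). $\blacksquare$

*Proof of Theorem 2.* For large $C_0$, the quantity $q=320\sum_{k=1}^Ke^{-cN_k}$ is at most $\delta/12$.

Put $S=S(c2^{-K})$, which has positive volume by (A.1). By Lemma 4(a), each point of $S$ is removed during line 2 with probability at most $q$. By Fubini's theorem and Markov's inequality, more than half of $S$ is removed with probability at most $2q$. So, with probability at least $1-6q\ge1-\delta/2$, all of the following hold:

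- $\theta^*$ is never removed;
- at least half of $S$ survives, so the algorithm does not report failure;
- the conclusion of Lemma 4(b) holds in every run.

On this event, we claim that after stage $k$,

$$\operatorname{vol}P\le e^{N_k}\operatorname{vol}S(2^{-k}). \tag{B.1}$$

For $k=0$ this follows from (A.1) and $N_0\ge d\log\Lambda$. For $k\ge1$ we have $N_{k-1}\le4N_k$ and $2^d\le e^{N_k}$. By (A.1) and induction, stage $k$ therefore starts with
$$\operatorname{vol}P\le e^{5N_k}\operatorname{vol}S(2^{-k}).$$
Each of its $320=1/c$ runs either establishes (B.1) or multiplies the volume by at most $e^{-4cN_k}$. Volumes never increase, so (B.1) follows.

At the start of line 3, (A.1) and (B.1) give
$$\operatorname{vol}P\le2c^{-d}e^{N_K}\operatorname{vol}(P\cap S)\le e^{2N_K}\operatorname{vol}(P\cap S).$$
Apply Lemma 3 with $a=\kappa=c$, $E=2N_K$, $\ell=\log(10/\delta)$ and $N=320N_K$. For large $C_0$ we have $2d+4\ell\le N_K$, so
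$$D\le5N_K+5cN=N/32.$$
Thus $\Delta(\bar\theta)\le2^{-K}\le\varepsilon$, except with a further probability $\delta/2$.

The number of draws is
$$O\Big(\sum_{k=0}^K2^kN_k\Big)=O\Big(d\log\Lambda+2^K\big(d\log2d+\log(1/\delta)\big)\Big),$$
because $\sum_k2^k(K-k)\le2^{K+1}$. Finally, $2^K\le2/\varepsilon$. $\blacksquare$

## C Proof for Theorem 3: contrastive divergence

Here $\mathbb E_t$ also conditions on the observation $x_t$ and the kernel $Q_t$. The partition functions cancel in the ratio
$$e^{G_t^T(\theta^*-\theta_t)}=\sqrt{r_t(y_t')/r_t(y_t)}.$$
Since $y_t$ has law $p_tr_t$,

$$\mathbb E_te^{G_t^T(\theta^*-\theta_t)}=\sum_{y,y'}p_t(y)Q_t(y,y')\sqrt{r_t(y)r_t(y')}=1-\mathcal E_t(\sqrt{r_t}). \tag{C.1}$$

The last equality follows by expanding the square in $\mathcal E_t$, using invariance and $\sum_yp_t(y)r_t(y)=1$.

By (C.1), $\mathbb E_te^{\psi(G_t^T(\theta^*-\theta_t))}\le e^{-\mathcal E_t(\sqrt{r_t})/8}$. Put $\ell=\log(2/\delta)$. By (V) and Lemma 2, with probability at least $1-\delta$,
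$$\frac18\sum_t\mathcal E_t(\sqrt{r_t})\le\ell-V_N(\theta^*),\qquad W_N\le e^{2d+\ell}\operatorname{vol}\Theta.$$

Let $\alpha=d/(\Gamma N)$. Since $\psi$ is 1-Lipschitz, $V_N\le V_N(\theta^*)+d$ on $\theta^*+\alpha(\Theta-\theta^*)$. Hence $W_N\ge\alpha^de^{-V_N(\theta^*)-d}\operatorname{vol}\Theta$. Combining the three inequalities,
$$\sum_t\mathcal E_t(\sqrt{r_t})\le8\big(d\log(\Gamma N/d)+3d+2\ell\big)=D'.$$

**Part (a).** Writing $H^2=H^2(p_t,p_t^*)$, we have
$$\operatorname{Var}_{p_t}(\sqrt{r_t})=1-(1-H^2)^2\ge H^2.$$
The definition of the gap completes the proof.

**Part (b).** Drop the index $t$. Let $q(y,y')$ be the proposal, and put
$$z=\log r(y)-\log r(y')=(\theta^*-\theta)^T(f(y)-f(y')).$$
For $y\ne y'$,
$$p(y)Q(y,y')=q(y,y')\min\{p(y),p(y')\}\ge\frac{q(y,y')\min\{p^*(y),p^*(y')\}}{\max\{r(y),r(y')\}}.$$
Also $(1-e^{-|z|/2})^2\ge\frac17\min\{z^2,1\}\ge\frac17(1-e^{-z^2})$. Therefore
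$$\mathcal E(\sqrt r)\ge\frac1{14}\sum_{y,y'}q(y,y')\min\{p^*(y),p^*(y')\}\,(1-e^{-z^2}).$$

For $\omega\sim N(0,2)$,
$$1-e^{-z^2}=\tfrac12\mathbb E_\omega\big|e^{i\omega\log r(y)}-e^{i\omega\log r(y')}\big|^2.$$
Apply the gap inequality for the chain with target $p^*$ to the real and imaginary parts of $e^{i\omega\log r}$, and average over $\omega$. This gives
$$\mathcal E(\sqrt r)\ge\frac{\gamma^*}{14}\mathbb E_{y,y'\sim p^*}(1-e^{-z^2})\ge\frac{\gamma^*}{28}\mathbb E_{y,y'\sim p^*}\min\{z^2,1\}.\qquad\blacksquare$$

## D Proof for Theorem 4: lower bounds

The first construction adapts the nested boxes of [3, 4] to a sampler, which we simulate by adaptive rejection [5].

**Lemma 5.** *Let $J=\lfloor\log_{16}(\Lambda/4)\rfloor\ge1$. There is a random instance with $\Delta\le\Lambda$ on $\Theta$ such that any point of $\Theta$ computed from at most $dJ/80$ samples has $\Delta>2$ with probability at least $0.45$.*

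*Proof.* **The instance.** Let $\Theta=[-1/3,1/3]^d$ and $b=0$. Take independent uniform signs $\sigma_{ij}$ for $i\le d$ and $j\le J$, and put
$$a_j=24\cdot16^{J-j},\qquad s_j=4^ja_j,\qquad c_{ij}=\sum_{l<j}\sigma_{il}4^{-l}.$$

The labels are triples $(i,j,\sigma)$ with features $-\sigma s_je_i$. The base weight is zero unless $\sigma=\sigma_{ij}$, in which case it is $\exp(a_j/2+\sigma s_jc_{ij})$. Thus
$$Z(\theta)=\sum_{i,j}u_{ij}(\theta),\qquad u_{ij}(\theta)=\exp\big(a_j/2-\sigma_{ij}s_j(\theta_i-c_{ij})\big).$$

Each exponent varies by at most $2s_1/3=4\cdot16^J\le\Lambda$ over $\Theta$, so $\Delta\le\Lambda$.

At the point with coordinates $\theta_i=c_{i,J+1}$ we have $\sigma_{ij}(\theta_i-c_{ij})\ge\frac234^{-j}$, and hence $u_{ij}\le e^{-a_j/6}$. It follows that $\min_\Theta Z\le d/50$.

**Envelopes.** For any $\theta\in\mathbb R^d$, define
$$U_{ij}=2\exp\big(a_j/2+s_j|\theta_i-c_{ij}|\big),\qquad U_{i,J+1}=0.$$
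The value $U_{ij}$ depends only on the signs $\sigma_{il}$ with $l<j$. We have $u_{ij}\le U_{ij}/2$, with equality for at least one value of $\sigma_{ij}$. We also have $U_{i,j+1}\le U_{ij}/2$, because $s_{j+1}\le s_j$ and
$$a_{j+1}/2+s_{j+1}4^{-j}=9a_j/32\le a_j/2-\log2.$$

**Simulating the sampler.** For each $i$, keep a revealed prefix of the signs $\sigma_{i1},\dots,\sigma_{iJ}$. A trial selects, with probability proportional to weight, one of the following:

- a revealed label, with weight $u_{ij}$, which is then returned;
- the first unrevealed position $(i,j)$ of a coordinate, with weight $U_{ij}$.

In the second case, reveal $\sigma_{ij}$. Return its label with probability $u_{ij}/U_{ij}$. With probability $U_{i,j+1}/U_{ij}$, treat $(i,j+1)$ in the same way. Otherwise start a new trial.

For fixed signs, every trial returns each label with probability proportional to $u_{ij}$. So the returned label has law $p_\theta$, given the past.

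The simulation uses only revealed signs, so the others remain independent and uniform. Each revelation ends the call with conditional probability at least $1/4$. Hence a call reveals at most $4$ signs in expectation.

**Conclusion.** After at most $dJ/80$ calls, fewer than $dJ/2$ signs are revealed with probability at least $0.9$. In that case at least $d/2$ coordinates have an unrevealed sign.

At the algorithm's output, the first unrevealed label of each such coordinate has $u_{ij}\ge1$ with probability at least $1/2$, independently across coordinates. With conditional probability at least $1/2$, this happens for at least half of them. Then $Z\ge d/4$, and so $\Delta\ge\log12.5>2$. $\blacksquare$

*Proof of Theorem 4.* We also use a second family. Its labels are $y\in\{\pm1\}^d$, with $f(y)=y$, $b=0$ and $\nu(y)=e^{-a^Ty}$. Here $a\in\Theta=[-\rho,\rho]^d$ and $\rho\le1$. Then $\theta^*=a$, and on $\Theta$,

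$$\tfrac14\|\theta-a\|^2\le\Delta(\theta)=\sum_i\log\cosh(\theta_i-a_i)\le2d\rho^2. \tag{D.1}$$

**Part (a).** Lemma 5 gives $N>dJ/80$, which is of order $d\log\Lambda$. This suffices when $\varepsilon>1/50$.

Otherwise take $\rho^2=50\varepsilon/d$, so that $\Delta\le2$, and let $a$ be uniform on $\{\pm\rho\}^d$. Flipping one coordinate of $a$ changes the law of a sample, at any $\theta$, by at most $2\rho^2$ in Kullback–Leibler divergence, since $(\log\cosh)''\le1$.

Suppose $N\le1/(100\rho^2)=d/(5000\varepsilon)$. By the chain rule and Pinsker's inequality, the two transcripts are within total variation $1/10$. So each coordinate of the output has the wrong sign with probability at least $0.45$, where we count zero as positive.

Consequently, at least $d/10$ signs are wrong with probability at least $0.35/0.9>1/3$. In that case (D.1) gives $\Delta\ge d\rho^2/40>\varepsilon$. Hence $N>d/(5000\varepsilon)$, and the two bounds together prove (a).

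**Part (b).** Lemma 5, applied to each $\theta_t$, bounds the expected sum below by $0.45\min\{N,dJ/80\}$. This is of order $d\log\Lambda$.

Next take the second family with $\rho=d^{-1/2}$. Let the $a_i$ be independent with density $\rho^{-1}\cos^2(\pi a_i/2\rho)$ on $[-\rho,\rho]$, whose Fisher information is $\pi^2d$.

The van Trees inequality [10] bounds the mean squared error of any estimator of $a_i$ below by the reciprocal of the sum of the prior and expected sample Fisher informations. The score for $a_i$ is a martingale whose increments have variance at most $1$, however the queries are chosen. Hence
$$\mathbb E\|\theta_t-a\|^2\ge\frac d{t+\pi^2d}.$$

By (D.1), $\Delta\le2$, and so $\min\{\Delta,1\}\ge\|\theta-a\|^2/8$. Summing over $t$ gives a lower bound of order $d\log(1+N/d)$. The larger of the two bounds proves (b).

**Part (c).** Use the same family and prior, with a constant observation. Then $\Gamma=4\sqrt d$. The data distribution $p_{\theta^*}$ is uniform for every $a$, so the data carry no information about $a$.

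Let $Q_t$ redraw the label from $p_{\theta_t}$ with probability $\gamma$ and keep it otherwise. This kernel has gap $\gamma$. Each step carries Fisher information at most $\gamma$ about $a_i$, even if the learner is told whether a redraw occurred. Thus
$$\mathbb E\|\theta_t-a\|^2\ge\frac d{\gamma t+\pi^2d}.$$

For $v=\theta_t-a$ we have $\|v\|^2\le4$. Using $\cosh x\ge1+x^2/2$,
$$\big(1-H^2(p_t,p_t^*)\big)^2=\prod_i\frac{1+1/\cosh v_i}2\le\prod_i\Big(1-\frac{v_i^2}{12}\Big)\le e^{-\|v\|^2/12}.$$
It follows that $H^2(p_t,p_t^*)\ge\|v\|^2/30$. Summing over $t$ proves (c). $\blacksquare$
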